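# THE PRICE OF POINTWISE CONFIDENCE FOR LINEAR SEPARATORS, WITH AND WITHOUT UNLABELED DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A pointwise confidence score should rarely endorse a wrong label at any given test point, and should endorse some label at most points. We determine, up to logarithmic factors, how many labeled examples this takes for noise-free homogeneous linear separators in $\mathbb R^d$, when the abstention rate must be at most $\epsilon$ under every centered log-concave marginal. Ordinary learning takes $d/\epsilon$ examples, and the version space rule takes $d^{3/2}/\epsilon$. If the pointwise guarantee is required under these marginals, the answer is $d/\epsilon+d^{5/4}/\sqrt\epsilon$. If it is required under all marginals, the answer is $d^{3/2}/\epsilon$. Polynomially many unlabeled examples lower both to $d/\epsilon$. Our semi-supervised rule is inefficient. Assuming that Continuous LWE is hard, no polynomial-time rule gains a polynomial factor from unlabeled data, for small constant or inverse-polynomial $\epsilon$. Finally, a guarantee for all instances at once costs $d^{3/2}/\epsilon$ labels with any amount of unlabeled data.

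## 1 Introduction

A generalization bound says that a classifier is right on most inputs. A user who must act on one particular input needs to know whether that input is among them. Ananthakrishnan, Ben-David and Lechner [1] formalized this need through confidence scores that do not overestimate the probability of a label and are nevertheless high on most points. They gave such scores under several kinds of prior knowledge, and showed that some of their scores improve with unlabeled data. Their work suggests the following question.

How much more data does a pointwise guarantee take than an average one, and can the extra data be unlabeled?

We answer it for noise-free homogeneous linear separators. A rule may abstain with probability at most $\epsilon$ under every centered log-concave marginal, and its guarantee may fail with probability $\delta\le1/4$. For $d$ above and $\epsilon$ below absolute constants, the optimal numbers of labeled examples are as follows, up to powers of $\log(d/\epsilon\delta)$.

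| The guarantee covers | Labeled data only | With unlabeled data |
|---|---|---|
| each point, under centered log-concave marginals | $d/\epsilon+d^{5/4}/\sqrt\epsilon$ | $d/\epsilon$ |
| each point, under all marginals | $d^{3/2}/\epsilon$ | $d/\epsilon$ |
| all points at once | $d^{3/2}/\epsilon$ | $d^{3/2}/\epsilon$ |

**The marginal is known to be centered and log-concave** In Section 4 we give a polynomial-time rule that certifies points on which the consistent separators still disagree. For $\epsilon\le d^{-1/2}$, it needs no more data than ordinary learning, up to logarithms. Section 6 shows that the exponent $5/4$ is optimal.

**Having access to unlabeled data** In Section 5 we use $\tilde O(d^2/\epsilon)$ unlabeled examples to reach $\tilde O(d/\epsilon)$ labels. The guarantee holds under every marginal, and log-concavity is used only to bound abstention. Unlabeled data thus saves a factor of about $\sqrt d$ in the minimax sense, with no cluster or margin assumption linking the labels to the marginal.

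**The learner runs in polynomial time** In Section 7 we show, for constant or inverse-polynomial $\epsilon$, that hardness of Continuous LWE rules out any polynomial saving for efficient learners.

By a union bound, the first two rows cover any polynomial-size test set chosen independently of the training data, whatever its distribution. Test points chosen after inspecting the trained rule call for the third row.

## 2 Related work

The closest work is [1], from which we take the problem. It contains guarantees both for each point and for all instances. For realizable classes it uses the version space rule, and it gives no lower bound separating supervised from semi-supervised scores.

**Selective classification:** The version space rule predicts only where all consistent hypotheses agree. It goes back to Rivest and Sloan [2], and El-Yaniv and Wiener [3] proved it optimal among rules that never err. For log-concave marginals, the results of Balcan and Long [4] give it sample complexity $\tilde O(d^{3/2}/\epsilon)$, the best earlier bound we know for our problem. Reliable learners under poisoning [5] also rest on agreement regions. Goldwasser et al. [6] allow arbitrary test examples, but bound the fraction of errors among them.

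**The value of unlabeled data:** Ben-David, Lu and Pál [7] asked whether knowing the marginal helps when it is unrelated to the labels. For PAC learning, there are separations on particular marginals [8]; see also [9, 10]. In our setting, unlabeled data does not improve the PAC rate [4, 11], so the gain is specific to confidence. In sparse regression, knowledge of the design can likewise shorten confidence intervals [12]. Requiring soundness under all marginals and usefulness under nice ones follows testable learning [13].

**Techniques:** Restricting to a band is from margin-based learning [4]. Linearizing a sign by a uniform threshold is known as dithering [14]. We find such thresholds inside an arbitrary log-concave distribution using McCann's displacement interpolation [15]. Our lower bounds use moment matching along a hidden direction, as in [16]. Continuous LWE is due to Bruna, Regev, Song and Tang [17].

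## 3 Problem definition

A *task* consists of a distribution $\mu$ on $\mathbb R^d$ and a labeling rule $h(x)=\operatorname{sgn}\langle w,x\rangle\in\{\pm1\}$, where $w\ne0$ and $\operatorname{sgn}0=1$. Let $\mathrm{LC}$ be the set of distributions with mean zero and a log-concave density.

A *rule* receives $n$ labeled and $N$ unlabeled i.i.d. examples and a random seed. It returns $R:\mathbb R^d\to\{+1,-1,\bot\}$. It *errs* at $x$ if $R(x)=-h(x)$, and *abstains* if $R(x)=\bot$.

Since labels are deterministic, rules are equivalent to the confidence scores of [1]. A rule gives score 1 to its prediction and 0 to any other label. Conversely, a score gives the rule that predicts a label of positive score, if there is one.

**Definition 1 (Guarantees).** *We consider three guarantees.*

- **(G1)** *For every task with $\mu\in\mathrm{LC}$ and every $x\in\mathbb R^d$, $\Pr[R\text{ errs at }x]\le\delta$.*
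- **(G2)** *The same holds for every task, with $\mu$ arbitrary.*
- **(G3)** *For every task with $\mu\in\mathrm{LC}$, $\Pr[R\text{ errs at some }x]\le\delta$.*

**Definition 2 (Abstention).** *A rule has abstention at most $\epsilon$ if, for every task with $\mu\in\mathrm{LC}$, we have $\Pr[R(x)=\bot]\le\epsilon$ over the rule's input and an independent $x\sim\mu$.*

This is non-redundancy at least $1-\epsilon$ in the language of [1]. Some restriction on $\mu$ is needed here, because for $d\ge3$ separators can isolate every point of a circle.

Throughout, $d\ge d_0$, $\epsilon\le\epsilon_0$ and $\delta\le1/4$, where $d_0,\epsilon_0$ are suitable absolute constants. The letters $c,C$ denote positive absolute constants that may change. We put $L=C_0\ln(d/\epsilon\delta)$, with $C_0$ large compared with them. A quantity is *negligible* if it is at most $\mathrm{poly}(d,L,1/\epsilon)\exp(-cL)$. The negligible terms in each proof therefore sum to less than $\epsilon\delta/2$. The notation $\tilde O$ hides powers of $L$, and $\tilde\Omega$ hides powers of $\ln(d/\epsilon)$.

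We write $k=d-1$ and $x=(t,v)\in\mathbb R\times\mathbb R^k$. We call $\mu\in\mathrm{LC}$ *round* if its covariance has eigenvalues in $[1/2,2]$.

## 4 Confidence scores under the log-concavity assumption

We begin with a standard reduction.

**Lemma 1.** *Let $\epsilon/(dL^4)\le r\le1/2$. From $\tilde O(d/r)$ labeled examples one can compute, in polynomial time, linear coordinates $(t,v)$ such that the following hold when $\mu\in\mathrm{LC}$, except with negligible probability.*

1. *In these coordinates $\mu$ is round.*
2. *Every separator consistent with the examples has the form $\operatorname{sgn}(t+\langle u,v\rangle)$ with $|u|\le r$.*

**Observation 1 ([3, 4]).** *The version space rule never errs, and has abstention at most $\epsilon$ with $n=\tilde O(d^{3/2}/\epsilon)$ and $N=0$.*

That rule allows for the whole error $r$ to point toward the test point, whose norm is about $\sqrt d$. We instead seek an estimate of $u$ whose error in each fixed direction is much smaller than $r$. We get it from random linear equations $Au\approx b$ by stochastic approximation.

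**Algorithm 1** Prediction from linear equations

> **Input:** i.i.d. pairs $(A,b)\in\mathbb R^{k\times k}\times\mathbb R^k$, parameters $\rho,\beta$, test point $(t,v)$.
>
> Repeat $\lceil L\rceil$ times, always with fresh pairs: start at $u_0=0$, make $T=\lceil Cd\ln d\rceil$ updates $u_{j+1}=u_j+\gamma(b_j-A_ju_j)$ with $\gamma=c/k$, and record $t+\langle u_T,v\rangle$.
>
> Let $\hat m$ be a median of the records, and let $\alpha=C(\rho/\sqrt d+\beta)$.
>
> **Return** $\operatorname{sgn}\hat m$ if $|\hat m|>\alpha|v|$, and $\bot$ otherwise.

**Lemma 2.** *Let $h=\operatorname{sgn}(t+\langle u,v\rangle)$ with $|u|\le\rho$. Suppose that, for absolute constants $\kappa,\kappa'>0$ and all unit vectors $e,f$,*
$$\mathbb E\langle e,Ae\rangle\ge\kappa,\quad \mathbb E\langle e,Af\rangle^2\le\kappa',\quad \mathbb E\langle e,b\rangle^2\le\kappa'\rho^2,\quad |\mathbb E(b-Au)|\le\beta .$$
*Then Algorithm 1, with suitable constants, errs at any given point with negligible probability. Under a round $\mu$, it abstains with probability at most $CL(\rho+\beta\sqrt d)$ plus a negligible term.*

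The equations come from the dithering identity. If $T$ is uniform on $[-\rho,\rho]$, then
$$\rho\,\mathbb E\operatorname{sgn}(T+g)=g\qquad\text{for }|g|\le\rho. \tag{1}$$
In the band $|t|\le\rho$, the law of $t$ given all of $v$ can be far from uniform. Given only two coordinates of $v$, it is close to uniform on average.

**Lemma 3.** *Let $p(t,s)$, $s\in\mathbb R^2$, be the density of a three-dimensional marginal of a round distribution. For $|t|\le c$, we have $\int|p(t,s)-p(0,s)|\,ds\le C|t|$.*

This gives bias $\beta=\tilde O(\rho^2)$ with $\rho\approx d/n$. The requirement $\sqrt d\,(d/n)^2\le\epsilon$ produces the exponent $5/4$.

**Theorem 1.** *There is a polynomial-time rule with guarantee (G1) and abstention at most $\epsilon$ that uses $N=0$ and*
$$n=\tilde O\big(d/\epsilon+d^{5/4}/\sqrt\epsilon\big).$$

## 5 Confidence scores using unlabeled data

To remove the bias, we show that a constant fraction of the mass in the band is *exactly* a mixture of uniform distributions on segments that cross it.

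**Lemma 4.** *Let $\mu$ be round and $\rho\le c$. There is a random pair $(V,W)\in\mathbb R^k\times\mathbb R^k$ with the following properties.*

1. *If $T$ is independent and uniform on $[-\rho,\rho]$, then $\mu\ge c_1\rho\cdot\mathrm{Law}(T,V+TW)$, for an absolute constant $c_1>0$.*
2. *For every unit $e$, the variables $\langle e,V\rangle$ and $\langle e,W\rangle$ exceed $s$ in absolute value with probability at most $C\exp(-cs)$, and $\langle e,V\rangle$ has density at most $C$.*

The label of $(T,V+TW)$ is $y=\operatorname{sgn}\big(T(1+\langle u,W\rangle)+\langle u,V\rangle\big)$. If $|\langle u,V\rangle|\le\rho/2$ and $|\langle u,W\rangle|\le1/2$, then (1) gives
$$\mathbb E_T\big[\rho y(1+\langle u,W\rangle)-\langle u,V\rangle\big]=0. \tag{2}$$
Once $y$ is observed, the expression in brackets is linear in $u$.

The learner does not need to recover the true segments. Any assignment of vectors to a finite pool that satisfies (2) on average will do, and this can be checked without labels. Let $r=\rho/(2L)$.

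**Definition 3 (Certificate).** *A certificate for a pool $(t_j,v_j)_{j\le N'}$ is a set $J$ of at least $c_1\rho N'/2$ indices, together with vectors $(V_j,W_j)_{j\in J}$. Writing $\mathbb E_J$ for the average over $J$, we require for all unit $e$ and all $|u|\le r$ that*
$$\mathbb E_J\langle e,V\rangle^2\ge\kappa_0,\qquad \mathbb E_J\langle e,V\rangle^4\le\kappa_0',\qquad \mathbb E_J\langle e,W\rangle^4\le\kappa_0', \tag{3}$$
$$\Big|\mathbb E_J\,\langle e,V\rangle\Big(\rho\operatorname{sgn}(t+\langle u,v\rangle)(1+\langle u,W\rangle)-\langle u,V\rangle\Big)\Big|\le\rho/\sqrt d. \tag{4}$$

**Lemma 5.** *Let $\rho=\epsilon/L^2$ and $N'=\lceil d^2L^{12}/\rho\rceil$. For suitable absolute constants $\kappa_0,\kappa_0'>0$, an i.i.d. pool from a round distribution has a certificate, except with negligible probability.*

**Theorem 2.** *There is a rule with guarantee (G2), hence also (G1), and abstention at most $\epsilon$ that uses $n=\tilde O(d/\epsilon)$ and $N=\tilde O(d^2/\epsilon)$.*

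## 6 Lower bounds for confidence scores

**Theorem 3.** *Consider a rule with abstention at most $\epsilon$.*

- *(a) Under any of the three guarantees, and for any $N$, $n\ge cd/(\epsilon\ln(1/\epsilon))$.*
- *(b) Under (G1) with $N=0$, $n=\tilde\Omega(d^{5/4}/\sqrt\epsilon)$.*
- *(c) Under (G2) with $N=0$, $n=\tilde\Omega(d^{3/2}/\epsilon)$.*
- *(d) Under (G3), for any $N$, $n=\tilde\Omega(d^{3/2}/\epsilon)$.*

For (b) and (c), we tilt the separator toward the test point and hide the tilt by perturbing the marginal near the boundary. The learner sees the boundary only through a Gaussian blur, so it suffices to match moments.

Fix $n\ge d$ and an integer $\Lambda\ge C_0\ln n$. For the lower bounds we set
$$\rho=10^{-5}d/n,\qquad\sigma=\rho/\Lambda,\qquad r=\sigma/\Lambda,\qquad\eta=1/(2\Lambda^2).$$

**The base tasks.** Let $H(t)=t^2/(2\rho)$ for $|t|\le\rho$, and $H(t)=|t|-\rho/2$ otherwise. Let $q$ be the density proportional to $\max(1-H,0)$. It is even, log-concave, at most 1, and at least $c$ on $[-1/2,1/2]$. On $(-\rho,\rho)$ it is a quadratic polynomial with $(\ln q)''\le-1/\rho$.

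Put $\mu_0=q\times\mathcal N(0,I_k)$. The task $P_u$ has marginal $\mu_0$ and labels $\operatorname{sgn}(t+\langle u,v\rangle)$. We always draw $u\sim\mathcal N(0,\sigma^2I_k/k)$.

**Lemma 6.** *There is a $C^2$ function $K_b(\tau)$ of $|b|\le\eta r$ and $\tau\in\mathbb R$, vanishing unless $\eta r<\tau<(1+\eta)r$, such that $\int K_b\psi=\int_0^b\psi$ for all polynomials $\psi$ of degree at most $\Lambda$. For $i+j\le2$, we have $|\partial_b^i\partial_\tau^jK|\le\Lambda^Cr^{-i-j}$, with an additional factor $|b|/r$ when $i=0$.*

**The tilted tasks.** The function $D_b(\tau)=K_b(\tau)+K_{-b}(-\tau)$ is supported in $(-2r,2r)$ and is orthogonal to polynomials of degree at most $\Lambda$.

Let $\chi$ be the indicator of $[-3/8,3/8]$ convolved with $\Lambda+2$ centered uniform densities of width $1/(4\Lambda+8)$. Then $\chi=1$ on $[-1/4,1/4]$, $\chi=0$ outside $(-1/2,1/2)$, and $|\chi^{(i)}|\le(C\Lambda)^i$ for $i\le\Lambda+1$.

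For a tilt $0<a\le r/\Lambda^3$, define
$$F(t,g,s)=\chi(s/\Lambda)\sum_{j\in\mathbb Z}\chi\Big(\frac{g+4rj}{\rho}\Big)D_{as}(t+g+4rj),$$
read as zero for $|s|\ge\Lambda/2$. For a unit vector $e$, the task $Q_{u,e}$ has labels $\operatorname{sgn}(t+\langle u-ae,v\rangle)$ and marginal
$$d\mu_{u,e}=\big(1+F(t,\langle u,v\rangle,\langle e,v\rangle)\big)\,d\mu_0 .$$

**Lemma 7.** *There is an absolute constant $C_1$ such that, for $a\le r/\Lambda^{C_1}$, $\mu_{u,e}$ is a probability distribution with the same mean and covariance as $\mu_0$. If moreover $a\le r^2/\Lambda^{C_1}$ and $|u|\le\rho$, then $\mu_{u,e}\in\mathrm{LC}$.*

**Lemma 8.** *Let $a\le r/\Lambda^{C_1}$ and fix $e$. Averaged over $u$, the laws of $n$ labeled examples from $P_u$ and from $Q_{u,e}$ are within total variation distance $0.02$.*

## 7 Confidence scores under computational constraints

Unlabeled data can expose the perturbation $F$. However, $F$ is periodic in $g$, which lets us base the difficulty of exposing it on a lattice problem.

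**The Continuous LWE assumption:** Let $w$ be a uniformly random unit vector in $\mathbb R^\ell$. A *planted* sample is $(z,\vartheta)$, where $z\sim\mathcal N(0,I_\ell)$ and $\vartheta=\sqrt\ell\langle w,z\rangle+\mathcal N(0,\ell^{-2A})\bmod1$. In a *uniform* sample, $\vartheta$ is uniform and independent of $z$. The assumption is that, for every constant $A>0$, no polynomial-time algorithm distinguishes i.i.d. planted samples from uniform ones with advantage $1/4$ for all large $\ell$.

It holds unless worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time [17]. As usual, real numbers are handled to polynomially many bits.

**Theorem 4.** *Make the Continuous LWE assumption. Fix $\nu\ge0$ and $\zeta>0$, and let $\epsilon=\epsilon_0d^{-\nu}$. No rule running in time $\mathrm{poly}(d)$, with any polynomial number of unlabeled examples, has abstention at most $\epsilon$ for all large $d$ together with either*

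- *(G1) and $n\le d^{-\zeta}\big(d/\epsilon+d^{5/4}/\sqrt\epsilon\big)$, or*
- *(G2) and $n\le d^{-\zeta}\,d^{3/2}/\epsilon$.*

## References

[1] N. Ananthakrishnan, S. Ben-David, and T. Lechner. Pointwise confidence scores with provable guarantees. Manuscript, 2020.

[2] R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

[3] R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 11, 2010.

[4] M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.

[5] M.-F. Balcan, A. Blum, S. Hanneke, and D. Sharma. Robustly-reliable learners under poisoning attacks. *COLT*, 2022.

[6] S. Goldwasser, A. Kalai, Y. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

[7] S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? *COLT*, 2008.

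[8] A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.

[9] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner. When can unlabeled data improve the learning rate? *COLT*, 2019.

[10] S. Dughmi and A. F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

[11] P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks*, 6, 1995.

[12] T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.*, 45, 2017.

[13] R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.

[14] S. Dirksen and S. Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. arXiv:1805.09409, 2018.

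[15] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128, 1997.

[16] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[17] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

[18] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 30, 2007.

[19] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

## Useful lemmas

Besides standard concentration inequalities [20], we use four known results.

**Fact 1 ([18]; [4, Section 3]).** *Let $\mu$ be round. Each marginal of dimension at most three has a log-concave density $p$, with $p(z)\le C\exp(-c|z|)$ everywhere and $p(z)\ge c$ for $|z|\le2c_0$, where $c_0>0$ is absolute. Two separators at angle $\theta$ disagree on mass at least $c\theta$.*

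A union bound over coordinates then shows that $\mu(|x|>L\sqrt d)$ is negligible.

**Fact 2 ([15]).** *Any probability densities $f_0,f_1$ on $\mathbb R^k$ have a coupling $(V_0,V_1)$ such that, for each $\lambda\in(0,1)$, $V_\lambda=(1-\lambda)V_0+\lambda V_1$ has a density $f_\lambda$ with $f_\lambda(V_\lambda)\le f_0(V_0)^{1-\lambda}f_1(V_1)^\lambda$ almost surely.*

This is McCann's change of variables formula for the monotone transport map, combined with $\det((1-\lambda)I+\lambda M)\ge(\det M)^\lambda$ for $M\succeq0$.

**Fact 3 ([19] and Dudley's bound).** *Consider functions $g$ bounded by $B$ and indexed by $O(d)$ real parameters. Suppose that the condition $g(z)>\theta$ is a fixed Boolean combination of $O(1)$ polynomial inequalities of bounded degree. Then the family has pseudo-dimension $O(d)$. With probability $1-\exp(-L)$, all its averages over $M$ i.i.d. points are within $CB\sqrt{dL/M}$ of their means.*

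**Fact 4 ([11], [4]).** *For $\epsilon\le c$, learning homogeneous separators under the standard Gaussian to expected error $\epsilon$ requires at least $cd/\epsilon$ labeled examples.*

## Confidence scores under the log-concavity assumption

*Proof of Lemma 1.* Whiten using the empirical second moment matrix of $\lceil dL^4\rceil$ examples. To analyze this step, pass to coordinates in which $\mu$ is isotropic and truncate at norm $L\sqrt d$, which has negligible effect. The matrix Bernstein inequality then gives (1).

By the realizable VC bound, $\tilde O(d/r)$ examples force every consistent separator to have error at most $cr$. By Fact 1, any two of them are then at angle at most $r/2$. Find one by linear programming and rotate its normal to the $t$-axis. Since $\tan(r/2)\le r$, part (2) follows. □

*Proof of Observation 1.* On the event of Lemma 1, the rule abstains only where $|t|\le r|v|$. This set has mass at most $CrL\sqrt d$ plus a negligible term. Take $r=\epsilon/(L^2\sqrt d)$. □

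*Proof of Lemma 2.* Take $\gamma=\kappa/(8\kappa'k)$ and $G=I-\gamma\mathbb EA$. Since $\|\mathbb EA\|^2\le\kappa'$,
$$\|G\|^2\le1-2\gamma\kappa+\gamma^2\kappa'\le1-\gamma\kappa.$$
The means $m_j=\mathbb Eu_j$ satisfy $m_{j+1}-u=G(m_j-u)+\gamma\mathbb E(b-Au)$. Hence
$$|m_j-u|\le(1-\gamma\kappa/2)^j\rho+2\beta/\kappa.$$

Write $u_{j+1}=Gu_j+\gamma\mathbb Eb+\gamma\xi_j$. Given $u_j$, the noise $\xi_j$ is centered, with variance at most $2\kappa'(\rho^2+|u_j|^2)$ in every unit direction. Let $\lambda_j=\|\mathrm{Cov}(u_j)\|$. Since $\mathbb E|u_j|^2\le|m_j|^2+k\lambda_j$,
$$\lambda_{j+1}\le(1-\gamma\kappa+2\gamma^2\kappa'k)\lambda_j+2\gamma^2\kappa'(\rho^2+|m_j|^2)\le(1-\gamma\kappa/2)\lambda_j+C\gamma^2(\rho^2+\beta^2).$$
Thus $\lambda_j\le C\gamma(\rho^2+\beta^2)$, and $\mathbb E\langle e,u_T-u\rangle^2\le C(\rho^2/d+\beta^2)$ for every unit $e$.

By Chebyshev's inequality, each record is within $\alpha|v|$ of $t+\langle u,v\rangle$ with probability at least $3/4$. The median is that close with probability at least $1-\exp(-cL)$. In that case the algorithm does not err, and it abstains only if $|t+\langle u,v\rangle|\le2\alpha|v|$. By Fact 1, this set has mass at most $C\alpha L\sqrt d$ plus a negligible term. □

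*Proof of Lemma 3.* Let $\lambda=|t|/c_0$ and $m(t)=\int p(t,s)\,ds$. Both $(t,s)$ and $(0,s)$ have the form $(1-\lambda)\,(0,s/(1-\lambda))+\lambda z$ with $|z|\le c_0$. Log-concavity and Fact 1 give
$$\min\{p(t,s),p(0,s)\}\ge(c/C)^\lambda\,p\big(0,s/(1-\lambda)\big).$$
The right side has integral at least $(1-C\lambda)m(0)$. The same applies to $-t$. Since $m$ is log-concave, $m(t)\le m(0)^2/m(-t)\le(1+C\lambda)m(0)$. Therefore
$$\int|p(t,s)-p(0,s)|\,ds\le m(t)+m(0)-2(1-C\lambda)m(0)\le C\lambda.\qquad\square$$

*Proof of Theorem 1.* Let $\rho=L^{-2}\min(\epsilon,\sqrt\epsilon\,d^{-1/4})$. Apply Lemma 1 with $r=\rho/L$ and condition on its conclusions. Keep the fresh labeled examples $(t,v,y)$ with $|t|\le\rho$, and give Algorithm 1 the pairs
$$A=vv^\top,\qquad b=\rho yv.$$
The band has mass between $c\rho$ and $C\rho$. So $\tilde O(d/\rho)$ examples supply enough pairs, except with negligible probability. If they do not, we abstain.

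By Fact 1, conditionally on the band, $\mathbb E\langle e,v\rangle^2\ge c$ and $\mathbb E\langle e,v\rangle^4\le C$. This gives the first three hypotheses of Lemma 2.

For the fourth, fix a unit $e$ and let $s$ be the projection of $v$ to a plane containing $e$ and $u$. Then $\langle e,b-Au\rangle$ equals
$$\psi(t,s)=\langle e,s\rangle\big(\rho\operatorname{sgn}(t+\langle u,s\rangle)-\langle u,s\rangle\big).$$
For $|s|\le L$, we have $|\psi|\le2\rho L$, and $\int_{-\rho}^\rho\psi\,dt=0$ by (1). Subtracting $p(0,s)$ from $p(t,s)$ and using Lemma 3,
$$\Big|\int_{|t|\le\rho}\int_{|s|\le L}\psi\,p\Big|\le CL\rho^3.$$
The region $|s|>L$ contributes at most $C\rho^2\exp(-cL)\le\rho^3$. Dividing by the mass of the band, we may take $\beta=CL\rho^2$.

Lemma 2 gives (G1). It also bounds the abstention by $CL(\rho+L\rho^2\sqrt d)\le\epsilon/2$ plus negligible terms. □

## Confidence scores using unlabeled data

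*Proof of Lemma 4.* Let $p(t,v)$ be the density of $\mu$. Let $f_0,f_1$ be the normalized slices $p(-c_0,\cdot)$ and $p(c_0,\cdot)$. Their normalizing constants are at least $c$ by Fact 1. Take the coupling of Fact 2, and set
$$V=(V_0+V_1)/2,\qquad W=(V_1-V_0)/(2c_0).$$
For $t=(2\lambda-1)c_0$, we have $V_\lambda=V+tW$. By log-concavity, almost surely
$$f_\lambda(V_\lambda)\le C\,p(-c_0,V_0)^{1-\lambda}p(c_0,V_1)^\lambda\le C\,p(t,V_\lambda).$$
So $V+tW$ has density at most $Cp(t,\cdot)$, and $(T,V+TW)$ has density at most $Cp/\rho$. This proves part (1).

By Fact 1 for the marginal $(t,\langle e,v\rangle)$, each of $\langle e,V_0\rangle$, $\langle e,V_1\rangle$ and $\langle e,V\rangle$ has density at most $C\exp(-c|s|)$. Part (2) follows. □

*Proof of Lemma 5.* By Lemma 4, we can generate each pool point as $(T,V+TW)$ with probability $c_1\rho$, and from a remainder distribution otherwise. Let $J$ index the points of the first kind, with their latent vectors $V_j,W_j$. Except with negligible probability,
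$$M=|J|\ge c_1\rho N'/2\ge cd^2L^{12}.$$
Condition on $J$.

*Large projections.* Let $(G_j)$ be either of the sequences $(V_j)$ and $(W_j)$. Except with negligible probability, $|G_j|\le L\sqrt d$ and $|\langle G_i,G_j\rangle|\le L^2\sqrt d$ for all $i\neq j$.

For a fixed unit $e$, the probability that at least $dL$ indices have $|\langle e,G_j\rangle|>L/2$ is at most $(CM\exp(-cL))^{dL}\le\exp(-dL)$. Take a union bound over a $1/(2\sqrt d)$-net of size at most $(5\sqrt d)^d$. Except with negligible probability, for every unit $e$, at most $dL$ indices have $|\langle e,G_j\rangle|>L$.

For any set $I$ of at most $3dL$ indices, Gershgorin's bound for the Gram matrix of the vectors $G_j\otimes G_j$ gives
$$\sum_{j\in I}\langle e,G_j\rangle^4\le L^4d^2+3dL\cdot L^4d\le4L^5d^2. \tag{5}$$
By Cauchy–Schwarz, also $\sum_{j\in I}\langle e,G_j\rangle^2\le CL^3d^{3/2}$.

*Condition (3).* Replace $\langle e,G_j\rangle$ by zero when it exceeds $L$ in absolute value. By (5), this changes the empirical fourth moment by at most $C/L$. It can only decrease the empirical second moment. By Fact 3, the truncated second and fourth moments are within $C/L$ of their expectations, uniformly in $e$. Lemma 4(2) bounds the expected fourth moments above, and the expected truncated second moment of $V$ below, by positive absolute constants.

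*Condition (4).* Write $u=|u|f$ with $f$ a unit vector. Call $j$ exceptional if one of $|\langle e,V_j\rangle|$, $|\langle f,V_j\rangle|$, $|\langle f,W_j\rangle|$ exceeds $L$. There are at most $3dL$ such indices. Each summand in (4) is bounded by
$$\rho\,|\langle e,V_j\rangle|\,\big(1+|\langle f,W_j\rangle|+|\langle f,V_j\rangle|\big).$$
So the exceptional indices contribute at most $C\rho L^3d^{3/2}/M\le\rho/(2\sqrt d)$.

Now set their summands to zero. The resulting function is bounded by $2\rho L$. It has mean exactly zero by (2), because being exceptional does not depend on $T_j$. By Fact 3, its average is uniformly at most $C\rho L\sqrt{dL/M}\le\rho/(2\sqrt d)$ in absolute value. □

*Proof of Theorem 2.* Take $\rho,N'$ as in Lemma 5, and $r=\rho/(2L)$. The rule proceeds as follows, and abstains everywhere if any step fails.

1. Compute the coordinates of Lemma 1, and check its conclusion (2) from the examples.
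2. Form a pool of $n_1=\lceil dL^3/\rho\rceil$ fresh labeled and $N'-n_1$ unlabeled examples, in uniformly random order.
3. Select a certificate, looking only at the sequence of pool points and not at the labels or which points have them. The conditions are semialgebraic, so a measurable selection exists.
4. Draw $n_1$ i.i.d. uniform indices from the pool, all of them labeled, as explained below.
5. For the drawn indices in $J$, give Algorithm 1 the pairs $A=VV^\top-\rho yVW^\top$ and $b=\rho yV$, with $\beta=\rho/\sqrt d$.

For step 4, note that given the pool, the labeled positions form a uniformly random sequence of distinct indices. When $i$ distinct indices have been used, repeat a uniformly chosen one with probability $i/N'$. Otherwise take the next labeled position. The resulting draws are i.i.d. and uniform.

Now let $\mu$ be arbitrary, and condition on the data of step 1 and on the pool. If step 1 succeeds, the target has $|u|\le r$, since the target is consistent. If step 3 succeeds, the pairs in step 5 are i.i.d. from the uniform distribution on $J$. By (3),
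$$\mathbb E_J\langle e,Ae\rangle\ge\kappa_0-\rho\sqrt{\kappa_0'}\ge\kappa_0/2,\quad \mathbb E_J\langle e,Af\rangle^2\le4\kappa_0',\quad \mathbb E_J\langle e,b\rangle^2\le\rho^2\sqrt{\kappa_0'}.$$
By (4), applied to the target's $u$, we have $|\mathbb E_J(b-Au)|\le\beta$. Lemma 2 gives (G2).

If $\mu\in\mathrm{LC}$, every step succeeds except with negligible probability. This follows from Lemmas 1 and 5, and a Chernoff bound for the number of draws in $J$. The abstention is then at most $CL\rho\le\epsilon/2$ plus negligible terms. □

## Lower bounds for confidence scores

*Proof of Lemma 6.* Let $\omega(z)=z^3(1-z)^3$ on $[0,1]$ and zero elsewhere. This function is $C^2$. Let $p_0,\dots,p_\Lambda$ be its orthonormal polynomials, and define
$$K_b(\tau)=\omega(\tau/r-\eta)\sum_{j=0}^\Lambda p_j(\tau/r-\eta)\int_0^{b/r}p_j(z-\eta)\,dz.$$
Expanding $z\mapsto\psi(r(z+\eta))$ in the $p_j$ gives $\int K_b\psi=\int_0^b\psi$.

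Let $S=\max_{[0,1]}|p_j|$. Markov's inequality for polynomials gives $|p_j^{(i)}|\le(2\Lambda^2)^iS$ on $[0,1]$. So $|p_j|\ge S/2$ on a subinterval of length $1/(4\Lambda^2)$, whose $\omega$-mass is at least $c\Lambda^{-8}$. Hence $S\le C\Lambda^4$. Taylor expansion at zero extends the derivative bounds to $[-2\eta,0]$, at the cost of a factor $\exp(2)$. Differentiating the formula for $K$ gives the stated bounds. □

*Proof of Lemma 7.* At each point, at most one term of $F$ is nonzero, and $F=0$ for $|t|\ge3\rho/4$. By Lemma 6, any partial derivative of $F$ of total order at most two, with $j$ derivatives in $t$ or $g$, is at most
$$\Lambda^C(a/r)\,r^{-j} \tag{6}$$
in absolute value. For $C_1$ large, we thus have $|F|\le1/2$ and $|\partial_gF|\le1/r$, and also $|K_{as}|\le1/2$ for $|s|\le\Lambda/2$.

Since $q$ is quadratic on $[-\rho,\rho]$, orthogonality gives $\int t^iq(t)F(t,g,s)\,dt=0$ for $i=0,1,2$ and all $g,s$. This proves the first claim. It also shows that, under $\mu_{u,e}$, the vector $v$ is standard Gaussian, and the event $|t|\le\rho$ is independent of $v$ and has the same probability as under $\mu_0$.

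Now let $|u|\le\rho=\Lambda^2r$, and differentiate along a direction $(\alpha,\xi)\in\mathbb R\times\mathbb R^k$. The arguments $t,g,s$ change at rates at most $|\alpha|,\rho|\xi|,|\xi|$. By (6),
$$\big|(\ln(1+F))''\big|\le\Lambda^C(a/r)\big(\alpha^2/r^2+|\xi|^2\big).$$
For $a\le r^2/\Lambda^{C_1}$ and $C_1$ large, this is at most $\alpha^2/\rho+|\xi|^2$. On $|t|<\rho$, the log-density of $\mu_0$ has second derivative at most $-\alpha^2/\rho-|\xi|^2$. On $|t|>3\rho/4$ the density is unchanged. So the new log-density is locally concave on its convex support, and hence concave. □

*Proof of Lemma 8.* Write $g_i=\langle u,v_i\rangle$, $s_i=\langle e,v_i\rangle$ and $B=\{i:|t_i|\le\rho\}$. In both experiments, $u$, $(v_i)$ and $B$ are independent and have the same laws. Since $\mathbb E\exp(\pm g_i/\sigma)=(1-1/k)^{-k/2}\le C$,
$$\Pr[|g_i|>\rho/4]+\Pr[|s_i|>\Lambda/4]\le C\exp(-c\Lambda). \tag{7}$$

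*Outside the band.* Replace each label with $i\notin B$ by $\operatorname{sgn}t_i$. By (7), this changes either experiment with probability at most $Cn\exp(-c\Lambda)\le1/n$. We call the result the *simplified* experiment. Given $(v_i)$ and $B$, its pairs $(t_i,y_i)$ outside the band have the same law in both cases, and are independent of everything else.

*Inside the band.* Except with probability $0.01$, the following hold:

- $|B|\le k/16$, by Markov's inequality, since $\mathbb E|B|\le2\rho n$;
- all $|s_i|\le\Lambda/4$;
- the Gram matrix of $(v_i)_{i\in B}$ is at least $(k/4)I$, by the smallest singular value bound for Gaussian matrices.

Condition on such $(v_i)$ and $B$. Then $(g_i)_{i\in B}$ is Gaussian with covariance at least $(\sigma^2/4)I$. We can therefore write $g_i=g_i'+g_i''$, where the $g_i''$ are i.i.d. $\mathcal N(0,\sigma^2/4)$ and independent of $g'$.

Given $g'$, the pairs $(t_i,y_i)_{i\in B}$ are independent in both experiments. Drop the index and put $b=as$. Relative to $q$ conditioned on the band, the two densities of a pair are $\mathbb E_{g''}f_0$ and $\mathbb E_{g''}f_1$, where
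$$f_0=\mathbf 1[y=\operatorname{sgn}(t+g)],\qquad f_1=(1+F(t,g,s))\,\mathbf 1[y=\operatorname{sgn}(t+g-b)].$$

Fix $(t,y)$ and let $\iota(\tau)=\mathbf 1[\tau\ge0]-\mathbf 1[\tau\ge b]$, so that $\int\iota\psi=\int_0^b\psi$. For $|g|\le\rho/4$,
$$f_1-f_0=\sum_{|j|\le\Lambda^2}\chi\Big(\frac{g+4rj}\rho\Big)\Delta_j(t+g+4rj). \tag{8}$$
Here $\Delta_0(\tau)$ is $K_b(\tau)-\iota(\tau)$ if $y=1$, and $K_{-b}(-\tau)+\iota(\tau)$ if $y=-1$. For $j\ne0$, the label is constant on the support of the $j$th term, so $\Delta_j$ is either $D_b$ or zero.

Every $\Delta_j$ is bounded by 2, supported in $(-2r,2r)$, and orthogonal to polynomials of degree at most $\Lambda$. Both sides of (8) are bounded by 2 for all $g$. Their expectations therefore differ by at most $4\Pr[|g|>\rho/4\mid g']$.

The expectation of the $j$th term is $\int\Delta_j(t+g+4rj)\,G_j(g)\,dg$, where $G_j$ is the cutoff in (8) times the $\mathcal N(g',\sigma^2/4)$ density. Leibniz's rule gives $|G_j^{(\Lambda+1)}|\le\sigma^{-1}(C\Lambda/\sigma)^{\Lambda+1}$. Subtracting the degree-$\Lambda$ Taylor polynomial of $G_j$ at $-t-4rj$ bounds the integral by
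$$\frac{8r}{\sigma}\cdot\frac{(C\Lambda r/\sigma)^{\Lambda+1}}{(\Lambda+1)!}\le(C/\Lambda)^{\Lambda+2}.$$
Summing over $j$, the total variation distance for one pair is at most $\exp(-\Lambda)+4\Pr[|g|>\rho/4\mid g']$. Sum over $i\in B$, take expectations and use (7). The total distance is at most $0.01+Cn\exp(-c\Lambda)\le0.02$. □

*Proof of Theorem 3.*

**(a)** Each guarantee implies (G1). Take $\mu$ standard Gaussian, so that unlabeled examples can be simulated. Outside a set of mass $8\epsilon$, the rule abstains with probability at most $1/8$, and so is correct with probability at least $5/8$. A majority vote over $O(\ln(1/\epsilon))$ independent runs has expected error at most $9\epsilon$. Apply Fact 4.

For the other parts we may now assume $d\le n\le d^2/\epsilon$. Take $\Lambda=\lceil C_0\ln n\rceil$. By (a), $\rho\le C\epsilon\ln(1/\epsilon)$.

**(b) and (c)** Take $a=r^2/\Lambda^{C_1}$ for (b), and $a=r/\Lambda^{C_1}$ for (c). It suffices to prove
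$$a\sqrt k\le C\epsilon\ln(1/\epsilon), \tag{9}$$
because the left side is at least $cd^{5/2}/(n^2\Lambda^C)$ in case (b), and $cd^{3/2}/(n\Lambda^C)$ in case (c).

Let $\theta=\min(1/4,a\sqrt k/8)$. If $\theta<\rho$, then (9) holds. Otherwise consider
$$\Gamma=\{(t,v):\ \theta\le t\le2\theta,\ \sqrt k/2\le|v|\le2\sqrt k\},\qquad\mu_0(\Gamma)\ge c\theta.$$
Fix $x=(t,v)\in\Gamma$ and put $e=v/|v|$. Since $\theta\ge\rho=\Lambda\sigma$, with probability at least $0.99$ we have both $|\langle u,v\rangle|<\theta$ and $|u|\le\rho$. On that event:

- $P_u$ labels $x$ by $+1$;
- $Q_{u,e}$ labels $x$ by $-1$, since $a|v|\ge4\theta$;
- the rule's guarantee applies to both tasks, by Lemma 7.

Averaging over $u$,
$$\Pr\nolimits_P[R(x)=-1]\le\delta+0.01,\qquad\Pr\nolimits_Q[R(x)=+1]\le\delta+0.01. \tag{10}$$
By Lemma 8, $\Pr_P[R(x)=\bot]\ge1-2\delta-0.04\ge0.4$. The experiment $P$ does not depend on $x$, so integrating over $\Gamma$ gives $\epsilon\ge c\theta$. For $\epsilon_0$ small this excludes $\theta=1/4$, and (9) follows.

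**(d)** Use the simplified experiment for $P_u$. Unlabeled data is independent of $u$. Let $E$ be the orthogonal complement of the span of $(v_i)_{i\in B}$, and write $u=u_1+u_2$ with $u_1\in E^\perp$ and $u_2\in E$. The labels depend on $u$ only through $u_1$. So, given the rule's entire input, $u_2\sim\mathcal N(0,\sigma^2I_E/k)$.

Let $\xi'$ be an independent standard Gaussian in $E^\perp$, and put $\xi=(\sqrt k/\sigma)u_2+\xi'$. Given the input, $\xi$ is standard Gaussian in $\mathbb R^k$. Except with overall probability $0.02$, we have $\dim E\ge15k/16$, $|u|\le2\sigma$ and
$$\langle u,\xi\rangle=(\sqrt k/\sigma)|u_2|^2+\langle u_1,\xi'\rangle\ge\sigma\sqrt k/2.$$

Fix $|t|\le\sigma\sqrt k/4$. Let $\mathcal E$ be the event that $\{v:R(t,v)\ne\bot\}$ has Gaussian measure at least $1/2$. On $\mathcal E$, some label $y$ is predicted on a set of measure at least $1/4$. By Gaussian concentration, with conditional probability at least $0.99$, this set contains a point $v$ within distance $C$ of $-y\xi$. Together with the preceding bounds, this gives
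$$y(t+\langle u,v\rangle)\le\sigma\sqrt k/4-\sigma\sqrt k/2+2C\sigma<0,$$
so the rule errs at $(t,v)$.

Thus (G3) forces $\Pr[\mathcal E]\le\delta+0.05\le1/2$ in the original experiment. The abstention probability at each such $t$ is at least $1/4$. Hence $\epsilon\ge c\min(1,\sigma\sqrt k)$, which gives $n\ge cd^{3/2}/(\epsilon\Lambda)$. □

## Confidence scores under computational constraints

*Proof of Theorem 4.* Suppose such a rule exists. Given a Continuous LWE instance in dimension $\ell$, take $\Lambda=\ell$ and $d=\ell^m$, where $m$ is a large constant integer. Choose $a$ as in Theorem 3(b) or (c), according to the guarantee, and define $\theta,\Gamma$ as in that proof.

Theorem 3(a) gives $\rho\le C\epsilon\ln(1/\epsilon)$. Under (G1) it also gives $d^{1-\zeta}/\epsilon\le n/2$ for large $d$, so that $n\le2d^{5/4-\zeta}/\sqrt\epsilon$. In both cases, $a\sqrt k\ge\epsilon d^{\zeta/2}$ when $m$ is large enough. For large $\ell$, we therefore have $\theta\ge\rho$ and $\mu_0(\Gamma)\ge100\epsilon$. The rule uses $N=\mathrm{poly}(\ell)$ unlabeled examples. Choose the noise exponent $A$ so that $N\ell^{-A}\to0$.

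*The test point.* Draw $x=(t,v)$ from $\mu_0$ conditioned on $\Gamma$, and set $e=v/|v|$.

*The labeled examples.* Draw $(v_i)$ and $B$, and define $E$ as in Theorem 3(d). Draw $u_1\sim\mathcal N(0,\sigma^2I_{E^\perp}/k)$. Independently, let $S$ be the length of a $\mathcal N(0,\sigma^2I_E/k)$ vector. Abort if $|B|>k/16$ or $S<\sigma/2$, which has probability at most $0.02$. Generate the simplified labeled sample for $Q_{u,e}$. This needs only the values $g_i=\langle u_1,v_i\rangle$ for $i\in B$.

*The hidden direction.* Draw a uniformly random isometric embedding $O:\mathbb R^{\ell+1}\to E$. Choose $\lambda\ge0$ with $4r\sqrt{\ell+\lambda^2}=S$, which is possible since $S/(4r)\ge\ell/8\ge\sqrt\ell$. For the analysis only, define
$$u_2=4r\,O(\sqrt\ell\,w,\lambda),\qquad u=u_1+u_2,$$
where $w$ is the secret. The vector $u_2$ has length $S$ and a uniform direction in $E$. Up to the abort event, $u$ therefore has its prescribed Gaussian law and is independent of $(v_i)$ and $B$.

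*The unlabeled examples.* For each input sample $(z,\vartheta)$, draw $z'\sim\mathcal N(0,1)$. Let $v'$ be $O(z,z')$ plus an independent standard Gaussian orthogonal to the range of $O$, so that $v'\sim\mathcal N(0,I_k)$. Put
$$\tilde g=\langle u_1,v'\rangle+4r(\vartheta+\lambda z')\bmod4r.$$
Draw $t'$ from the density $q(t')\big(1+F(t',\tilde g,\langle e,v'\rangle)\big)$, and output $(t',v')$. This density is well defined because $F$ has period $4r$ in $g$. It is piecewise polynomial with polynomially many pieces, so it can be sampled efficiently.

Finally, run the rule and test whether $R(x)=+1$.

*Planted input.* Here $\tilde g$ equals $\langle u,v'\rangle$ modulo $4r$, up to $4r$ times the noise. Since $|\partial_gF|\le1/r$, the unlabeled sample is within total variation $4N\ell^{-A}=o(1)$ of $\mu_{u,e}^N$, conditionally on all earlier choices and on $w$. So, up to total variation $0.02+o(1)$, the rule is run on the task $Q_{u,e}$. The bounds (10) use only the rule's guarantee and hold for any $N$. Hence
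$$\Pr[R(x)=+1]\le\delta+0.1.$$

*Uniform input.* Here $\tilde g$ is uniform and independent of $v'$. The average of $F$ over one period is
$$\frac{\chi(s/\Lambda)}{4r}\int\chi(g/\rho)\,D_{as}(t'+g)\,dg.$$
Subtracting a Taylor polynomial of $\chi(g/\rho)$, as in Lemma 8, bounds its absolute value by $(Cr/\rho)^{\Lambda+1}\le\exp(-\ell)$. So the unlabeled sample is within $o(1)$ of a sample from $\mu_0$ that is independent of the labeled one.

By Lemma 8, the whole input is then within $0.04+o(1)$ of the experiment $P$. In that experiment, the rule abstains at our random test point with probability at most $\epsilon/\mu_0(\Gamma)\le0.01$. With (10), this gives
$$\Pr[R(x)=+1]\ge1-\delta-0.1.$$

The distinguishing advantage is at least $1-2\delta-0.2\ge0.3$, contradicting the assumption. □
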